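# Approximate Linear Programming for Slowly Mixing Average Cost MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study approximate linear programming for finite, unichain, average cost MDPs that mix slowly. The span of a differential cost is a mixing time. Our bounds depend on the logarithm of a bound on this span, or on the size of an approximation to the differential cost, and on an *exit constant*. This constant measures how quickly a chain leaves small sets. It stays small when the chain has a few rapidly mixing wells, however rare the transitions between them.

First, suppose that $K$ arbitrary basis functions fit the increments of the optimal differential cost to relative error $\eta$. A short sequence of LPs then estimates the optimal cost to within $O(\eta K)$ times the logarithm and the exit constant of an optimal policy. It needs no stationary distribution or Lyapunov function as input. A further search, exponential in $K$, gives a policy with a similar bound in terms of its own exit constant.

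Second, if the basis nearly commutes with the dynamics, the dual of the standard approximate LP gives a policy whose performance bound has no best fit term. We apply this to nearest-neighbor controlled walks with Lipschitz drift and cost on a torus of fixed dimension. Polynomially many Fourier basis functions suffice, although the mixing time can be exponential in the drift strength.

## 1 Introduction

Approximate linear programming (ALP) restricts the linear programming (LP) form of Bellman's equation to the span of $K$ basis functions. For average cost Markov decision problems (MDPs), Veatch [16] proves three kinds of guarantee. The optimal cost $\lambda^*$ is estimated to within twice the max-norm error of the best fit to the differential cost $h^*$. A weighted norm can be used instead if the LP is given the optimal stationary distribution. Finally, the policy from a discounted ALP has a performance bound with a term linear in two mixing times.

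Slow mixing undermines all three. The span of $h^*$ is itself a mixing time, so a basis that reproduces $h^*$ to a fixed number of digits can have an absolute error proportional to that time. A weighted norm might avoid this, but one must choose the weights, bound their stationary mean, and do without the optimal distribution. Yet slow mixing is the case in which an average cost method is most needed, because simulation and moderate discounting both miss the rare transitions that determine the cost.

This paper replaces the mixing time by its logarithm and an exit constant $\kappa$. If within $T$ steps a chain is always close to a mixture of $j$ fixed distributions, then $\kappa\le4j\sqrt T$. No condition is placed on how often it moves among them.

The main result is an error bound for an arbitrary basis, with costs scaled to $[0,1]$. Suppose that some combination of the basis functions, with size bounded by $\tau$, matches the one-step increments of $h^*$ up to absolute error $\varepsilon$ and relative error $\eta$. Solving $O(K^2\log(2K)\log\tau)$ LPs, each about as large as the ALP, gives an estimate with error
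$$\varepsilon+O(\eta K\kappa^*\log\tau),$$
where $\kappa^*$ is the exit constant of an optimal policy. The LPs construct the weight function themselves. Its stationary mean is controlled by an inequality that bounds the mean absolute increment of a function by its mean absolute drift. Under the same hypotheses the standard ALP can have error of order one.

We also give two performance bounds, both in terms of the exit constant of the computed policy. One holds under the same fit condition but requires a search that is exponential in $K$. The other uses only a dual solution of the standard ALP, and assumes that the basis nearly commutes with the dynamics. For a class of controlled random walks we verify its hypotheses and obtain a bound in terms of the problem data alone.

ALP is due to Schweitzer and Seidmann [14]. Discounted error bounds are given by de Farias and Van Roy [3] and Desai et al. [5]. De Farias and Van Roy [4] relax the average cost constraints by a function that the user supplies, and bound performance using mixing times. The idea that relative perturbations of a Markov chain are harmless at any mixing rate goes back at least to O'Cinneide [12], whose constant is proportional to the number of states.

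Section 2 defines the exit constant and states the inequality. Section 3 constructs the LPs. The error bound is in Section 4 and the performance bounds are in Section 5. Sections 6 and 7 discuss other bounds and countable state spaces. Two lemmas are proved in the Appendix.

## 2 Average cost MDPs

Consider an MDP with finite state space $\mathcal S$, finite action sets, transition probabilities $p_a(x,y)$ and costs $g(x,a)\in[0,1]$. For $f:\mathcal S\to\mathbb R$, define the *drift* and the *variation*
$$Df(x,a)=\sum_yp_a(x,y)\,(f(y)-f(x)),\qquad Vf(x,a)=\sum_yp_a(x,y)\,|f(y)-f(x)|.$$
At each state-action pair $V$ is a seminorm, and $|Df|\le Vf$. Let $\operatorname{sp}(f)=\max f-\min f$.

Policies are stationary and may be randomized. We assume that the MDP is unichain. A policy $u$, with transition matrix $P_u$ and cost $g_u$, then has a unique stationary distribution $\pi_u$ and average cost $\lambda_u$. Its differential cost $h_u$ satisfies $g_u+P_uh_u-h_u=\lambda_u$. Bellman's equation
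$$\min_a\,[\,g(x,a)+Dh^*(x,a)\,]=\lambda^*\tag{1}$$
has a solution; see Puterman [13, Chapter 8]. For a function $\psi$ of state-action pairs, $\pi_u\psi$ denotes its stationary mean under $u$. Thus $\pi_ug=\lambda_u$ and $\pi_uDf=0$.

The mixing time used in [4] and [16], for the initial state $x$, is
$$z_u(x)=\sup_t\Big|\sum_{s<t}\big(P_u^sg_u(x)-\lambda_u\big)\Big|.$$
The sum equals $h_u(x)-P_u^th_u(x)$, whose Cesàro limit is $h_u(x)-\pi_uh_u$. Hence
$$\max_xz_u(x)\le\operatorname{sp}(h_u)\le2\max_xz_u(x).$$

We use a different measure of speed. A Markov chain has *exit parameters* $(m,T)$, both positive integers, if there is a distribution $\nu$ on $\mathcal S$ such that
$$\Pr{}_x(\text{the chain leaves }B\text{ within }T\text{ steps})\ge\tfrac12\quad\text{whenever }x\in B\text{ and }\nu(B)<1/m.\tag{2}$$
This is a quantitative variant of Doeblin's condition [8, Chapter V]. The distribution $\nu$ need not be stationary, and no algorithm below uses it. The *exit constant* $\kappa$ is the least possible value of $m\sqrt T$. Write $\kappa_u$ for the exit constant of $P_u$.

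Taking $\nu$ uniform shows that $\kappa\le|\mathcal S|$. Next, suppose that every $T$-step distribution is within $1/4$ in total variation of a mixture of $\nu_1,\dots,\nu_j$. Then (2) holds with $m=4j$ and $\nu$ the average of the $\nu_i$, so
$$\kappa\le4j\sqrt T.$$
The case $j=1$ gives $\kappa\le4\sqrt{t_{\rm mix}}$, where $t_{\rm mix}$ is the total variation mixing time. For $j\ge2$ the mixing time can be arbitrarily large.

The following inequality is proved in the Appendix. In it, $D$ and $V$ refer to the given chain.

**Lemma 1** *Let a Markov chain have exit parameters $(m,T)$ and a stationary distribution $\pi$. If $\tau>0$ and $\operatorname{sp}(f)\le\tau$, then*
$$\pi Vf\le8m\sqrt T\,\log(e+\tau)\,\big(1+\pi|Df|\big).\tag{3}$$
*The conclusion still holds if the probability in (2) is only $1/4$, and is required only for $x$ outside a fixed set $E$ with $\pi(E)\le T/\tau$.*

Neither factor in (3) can be dropped. For simple random walk on a cycle of length $N$ we have $\kappa\le N$. The function $f(x)=N^2\cos(2\pi x/N)$ has bounded drift and mean variation of order $N$.

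For the logarithm, consider the chain on $\{0,\dots,n\}$ that moves from $i<n$ to $i+1$ or to $0$ with equal probability, and from $n$ to $0$. Taking $\nu$ concentrated at $0$ gives $\kappa=1$. If $f(0)=0$ and $f(i)=2^i$ otherwise, then $\pi|Df|\le2$ and $\pi Vf\ge n/2$.

From now on $\tau\ge2$, and we abbreviate
$$\Gamma_u=8\kappa_u\log(e+\tau).$$
Let $\Gamma^*$ be its value for a fixed optimal policy.

## 3 Average cost approximate linear programs

Let $\Phi r=\sum_{k=1}^Kr_k\phi_k$, with the basis scaled so that $\|\phi_k\|_\infty\le1$. The standard program is
$$\text{(ALP)}\qquad\max_{\lambda,r}\ \lambda\quad\text{s.t.}\quad g+D\Phi r\ge\lambda.$$
Inequalities between functions are imposed at every state-action pair. The optimal value satisfies $0\le\lambda_A\le\lambda^*$. An optimal dual solution is a distribution $\mu$ on state-action pairs such that
$$\mu g=\lambda_A,\qquad\mu D\phi_k=0\quad(k=1,\dots,K).\tag{4}$$

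We will relax each constraint in proportion to a weight, which should be large wherever a good approximation has large increments. Fix $\eta\ge0$ and restrict the coefficients to the box
$$R=\{r:\|r\|_\infty\le\tau/(2K)\}.$$
Then $\operatorname{sp}(\Phi r)\le\tau$ on $R$. A crude choice of $\tau$ is adequate, since only its logarithm will matter. For a function $\psi\ge0$ of state-action pairs, let
$$F(\psi)=\{r\in R:\ D\Phi r+2+\eta\psi\ge0\}.$$
This polytope contains a neighborhood of the origin.

A *spanner* of a compact set $F\subset\mathbb R^K$ is a list $b_1,\dots,b_K\in F$ such that every $r\in F$ equals $\sum_kt_kb_k$ with all $|t_k|\le2$. Awerbuch and Kleinberg [2] call this a 2-approximate barycentric spanner. They show that if $F$ spans $\mathbb R^K$, one can be found by optimizing $O(K^2\log(2K))$ linear functions over $F$.

Start from $\psi_0=\tau$. Given $\psi_j$, find a spanner $b_1,\dots,b_K$ of $F(\psi_j)$ and set
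$$\psi_{j+1}=2\sum_{k=1}^KV\Phi b_k.\tag{5}$$
Stop after $J=\lceil\log_2\tau\rceil$ rounds and put $\psi=\psi_J$. The weighted program is
$$\text{(WALP)}\qquad\max_{\lambda\le1,\ r\in R}\ \lambda\quad\text{s.t.}\quad g+D\Phi r+\eta\psi\ge\lambda.$$
Denote its optimal value by $\lambda_W$.

The construction solves $O(K^2\log(2K)\log\tau)$ LPs. Each has at most $K+1$ variables, bounds on these variables, and one constraint per state-action pair. The weight $\psi$ is specified by $K^2$ numbers and does not depend on the costs. The next lemma shows that it is large enough at every pair but small on average.

**Lemma 2** *(a) Suppose $r\in R$ satisfies $D\Phi r+2+\eta V\Phi r\ge0$. Then $r\in F(\psi_j)$ and $V\Phi r\le\psi_j$ for all $j\le J$.*

*(b) For every policy $u$ with $8\eta K\Gamma_u\le1$, we have $\pi_u\psi\le21K\Gamma_u$.*

**Proof.** (a) Initially $V\Phi r\le\tau=\psi_0$. If $V\Phi r\le\psi_j$, then $r\in F(\psi_j)$. Expanding $r$ in the spanner of this set and using the seminorm property gives $V\Phi r\le\psi_{j+1}$.

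(b) Let $b\in F(\psi_j)$. Under $u$ the drift of $\Phi b$ has stationary mean zero, and its negative part has mean at most $2+\eta\pi_u\psi_j$. Its absolute value therefore has mean at most $4+2\eta\pi_u\psi_j$. By Lemma 1,
$$\pi_uV\Phi b\le\Gamma_u(5+2\eta\pi_u\psi_j).$$
Substituting in (5),
$$\pi_u\psi_{j+1}\le10K\Gamma_u+4\eta K\Gamma_u\,\pi_u\psi_j\le10K\Gamma_u+\tfrac12\pi_u\psi_j.$$
Hence $\pi_u\psi_J\le20K\Gamma_u+2^{-J}\tau\le21K\Gamma_u$. ■

## 4 A relative error bound

For $0\le\varepsilon\le1$, call $r^*\in R$ an *$(\varepsilon,\eta)$-fit* if
$$V(\Phi r^*-h^*)\le\varepsilon+\eta V\Phi r^*.\tag{6}$$
A max-norm error of $\varepsilon/2$ gives an $(\varepsilon,0)$-fit. The relative error can also be measured against $h^*$. If $\eta\le1$ and $V(\Phi r^*-h^*)\le\frac12(\varepsilon+\eta Vh^*)$, then (6) follows from the triangle inequality.

**Theorem 1** *If $R$ contains an $(\varepsilon,\eta)$-fit, then*
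$$\lambda^*-\varepsilon\le\lambda_W\le\lambda^*+21\eta K\Gamma^*.$$

**Proof.** By (1) and (6),
$$g+D\Phi r^*+\eta V\Phi r^*\ge\lambda^*-\varepsilon.$$
Since $g\le1$, $\varepsilon\le1$ and $\lambda^*\ge0$, Lemma 2(a) applies to $r^*$ and gives $V\Phi r^*\le\psi$. Thus $(\lambda^*-\varepsilon,r^*)$ is feasible for (WALP).

Averaging the constraints of (WALP) under the optimal policy $u^*$ gives $\lambda_W\le\lambda^*+\eta\pi_{u^*}\psi$. If $8\eta K\Gamma^*\le1$, the upper bound follows from Lemma 2(b). Otherwise it follows from $\lambda_W\le1$. ■

The computation requires $\eta$ and $\tau$, but not $\varepsilon$ or the exit constant. When $\eta=0$ and $R$ contains the best fit, Theorem 1 gives the max-norm bound of [16, Theorem 1].

The relaxation cannot be omitted. Consider three states $0,1,2$ with one action and costs $0,\frac12,1$. From $0$ or $2$ the chain moves to $1$ with probability $1/(2H)$, and otherwise stays. From $1$ it moves to $0$ or $2$ with equal probability. Then $\lambda^*=\frac12$, $h^*=(-H,0,H)$ and $\kappa\le3$.

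Take $0<\eta\le1$, $H=\eta^{-2}$, $\tau=2H$ and the single basis function $(-1,\eta/2,1)$. The coefficient $r^*=H$ is a $(0,\eta)$-fit, so $\lambda_W=\frac12+O(\eta\log(1/\eta))$ as $\eta\to0$. The constraints of (ALP) at states $0$ and $1$ are
$$\lambda\le\frac{r(1+\eta/2)}{2H},\qquad\lambda\le\frac{1-\eta r}{2}.$$
They imply $\lambda_A\le1/(\eta H)=\eta$. As the relative error of the basis tends to zero, the error of (WALP) tends to zero and the error of (ALP) tends to $\frac12$.

## 5 Performance bounds using exit constants

Lemma 2(b) is not restricted to optimal policies, so the same weight gives a performance bound. Let $\eta>0$, and let $b_1,\dots,b_K$ be the last spanner used in (5). Consider the vectors $r=\sum_kt_kb_k$ with
$$t_k\in\{-2+4\eta i:\ i=0,\dots,\lceil1/\eta\rceil\}.$$
Among them choose one that minimizes
$$U(r)=\max_x\min_a\,[\,g+D\Phi r-2\eta\psi\,](x,a),$$
and let the policy $u$ attain the inner minimum in each state. There are $(\lceil1/\eta\rceil+1)^K$ candidates. This number is exponential in $K$ but independent of $\tau$.

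**Theorem 2** *If $\eta>0$ and $R$ contains an $(\varepsilon,\eta)$-fit, then this policy satisfies*
$$\lambda_u-\lambda^*\le\varepsilon+42\eta K\Gamma_u.$$

**Proof.** As in Theorem 1, Lemma 2(a) applies to the fit $r^*$. Its coordinates in the last spanner therefore lie in $[-2,2]$. Some candidate $r$ is within $2\eta$ of it in each coordinate, so $V\Phi(r-r^*)\le\eta\psi$. Combining this with (6) gives $V(\Phi r-h^*)\le\varepsilon+2\eta\psi$. Using the minimizing actions in (1), we obtain $U(r)\le\lambda^*+\varepsilon$.

The chosen candidate satisfies the same inequality. Averaging under $u$ gives $\lambda_u\le\lambda^*+\varepsilon+2\eta\pi_u\psi$. Now apply Lemma 2(b). If its hypothesis fails, the claimed bound exceeds one and holds trivially. ■

For bases with more structure, a policy can be read from the dual of (ALP) without a search. Assume that all states have the same action set. A *link* is a stochastic matrix $\Lambda$ on $\mathcal S$ with positive entries and the following two properties. Each column $\Lambda(\cdot,z)$ lies in the span of $\mathbf1,\phi_1,\dots,\phi_K$. For each $(x,a)$ there is a stochastic matrix $Q_{x,a}$ such that
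$$\sum_y\Lambda(x,y)Q_{x,a}(y,z)=\sum_{x'}p_a(x,x')\Lambda(x',z)\quad\text{for all }z.\tag{7}$$
This is an intertwining relation of the kind used by Diaconis and Fill [6].

Say that $y$ is *close* to $(x,a)$ if
$$|g(y,a)-g(x,a)|\le\varepsilon,\qquad|p_a(y,z)-Q_{x,a}(y,z)|\le\eta\,Q_{x,a}(y,z)\quad\text{for all }z.$$
The link has *accuracy* $(\varepsilon,\eta,\xi)$ if, for each $(x,a)$, the states that are not close have $\Lambda(x,\cdot)$-probability at most $\xi$. This is the sense in which the basis nearly commutes with the dynamics. Given $\mu$ satisfying (4), define the *dual policy*
$$u(a\mid y)=\frac{\sum_x\mu(x,a)\Lambda(x,y)}{\sum_{x,a'}\mu(x,a')\Lambda(x,y)}.\tag{8}$$

**Theorem 3** *Let $u$ be the dual policy for a link of accuracy $(\varepsilon,\eta,\xi)$. If $\operatorname{sp}(h_u)\le\tau$ and $\xi\tau\le1/8$, then*
$$\lambda_A\le\lambda^*\le\lambda_u\le\lambda_A+\varepsilon+2\xi\tau+5\eta\Gamma_u.$$

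**Proof.** Only the last inequality needs proof. We may assume $\eta\Gamma_u\le1/2$, since otherwise it is trivial.

Let $\omega(x,a,y)=\mu(x,a)\Lambda(x,y)$, and let $\pi$ be its $y$-marginal. Define a chain $Q$ that, in state $y$, draws $(x,a)$ from $\omega(\cdot\mid y)$ and then moves according to $Q_{x,a}(y,\cdot)$. The chain $P_u$ makes the same draw and moves according to $p_a(y,\cdot)$. By (7), and then by (4) applied to a column of $\Lambda$,
$$(\pi Q)(z)=\sum_{x,a}\mu(x,a)\sum_{x'}p_a(x,x')\Lambda(x',z)=\sum_{x,a}\mu(x,a)\Lambda(x,z)=\pi(z).$$
Thus $\pi$ is exactly stationary for $Q$.

We next transfer the exit property from $P_u$ to $Q$. Let $(m,T)$ attain $\kappa_u$, so that $\eta\sqrt T\le1/16$. Let $Q^\circ$ move as $Q$ does after a close draw, and as $P_u$ does after any other draw. Then $|P_u-Q^\circ|\le\eta Q^\circ$ entrywise. Under $Q^\circ$, the likelihood ratio of $P_u$ to $Q^\circ$ on $T$-step paths has second moment at most $(1+\eta^2)^T$. From any initial state, the two path laws therefore differ in total variation by at most $\frac12(e^{1/256}-1)^{1/2}<1/8$.

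The chains $Q$ and $Q^\circ$ can be coupled until the first draw that is not close. When $Q$ starts from $\pi$, such a draw occurs within $T$ steps with probability at most $T\xi$. Let $E$ be the set of initial states from which this probability exceeds $1/8$. Then $\pi(E)\le8T\xi\le T/\tau$. Outside $E$, the chain $Q$ satisfies (2) with probability at least $1/4$. Hence Lemma 1 applies to $Q$.

Let $v$ be the stationary mean variation of $h_u$ under $Q$, and put $\Delta=(Q-P_u)h_u$. Separating close draws from the others gives
$$\pi|\Delta|\le\eta v+\xi\tau.$$
The drift of $h_u$ under $Q$ is $\lambda_u-g_u+\Delta$. Lemma 1 therefore gives $v\le\Gamma_u(2+\eta v+\xi\tau)$, and so $v\le5\Gamma_u$. This drift has mean zero under $\pi$, so
$$\lambda_u=\pi g_u-\pi\Delta\le(\lambda_A+\varepsilon+\xi)+5\eta\Gamma_u+\xi\tau.$$
Since $\xi\le\xi\tau$, the result follows. ■

We now give a class in which every quantity in Theorem 3 can be bounded in advance. Let $\mathcal S=(\mathbb Z/N\mathbb Z)^d$, and let $|x-y|$ be the largest coordinate distance around the torus. Consider the controlled walk
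$$p_a(x,x)=\frac12,\qquad p_a(x,x\pm e_i)=\frac1{4d}\Big(1\pm\frac{c_i(x,a)}N\Big).\tag{9}$$
For some $1\le M\le N/2$, assume that
$$|c_i|\le M,\qquad|c_i(x,a)-c_i(y,a)|\le\frac{M|x-y|}N,\qquad|g(x,a)-g(y,a)|\le\frac{M|x-y|}N.\tag{10}$$
The parameter $M$ measures drift relative to noise. For example, when $d=1$ the drift $c(x)=-\frac M{4\pi}\sin(4\pi x/N)$ creates two wells, and the time to pass between them is exponential in $M$. Below, $C$ denotes constants that depend only on $d$. The next lemma is proved in the Appendix.

**Lemma 3** *Under (9) and (10), every policy has $\kappa_u\le CM^{d-1}N$ and $\operatorname{sp}(h_u)\le N^2e^{CM^2}$.*

**Theorem 4** *Assume (9) and (10), and let $1\le n<N/2$. Let the basis span the trigonometric polynomials of degree at most $n$ in each coordinate, so that $K=(2n+1)^d$. There is an explicit link for which every optimal dual solution of (ALP) gives a policy (8) satisfying*
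$$\lambda_A\le\lambda^*\le\lambda_u\le\lambda_A+\frac{CM^d(M^2+\log N)^2}{n}.$$

**Proof.** Take $\tau=N^2e^{CM^2}$ from Lemma 3 and set
$$\delta=\frac{\log(64dNn\tau)}{2\pi n}\le\frac{C(M^2+\log N)}n.$$
If $\delta\ge1/2$, the claim is trivial for a suitable $C$ and we use the uniform link. Otherwise let $\mathcal T_n$ be the Chebyshev polynomial of degree $n$. Following Dolph [7], define a distribution on $\mathbb Z/N\mathbb Z$ by
$$\theta(j)\ \propto\ 1+\mathcal T_n\Big(\frac{\cos(\pi j/N)}{\cos\pi\delta}\Big)^2.$$
Because $\mathcal T_n^2$ is even, this is a trigonometric polynomial of degree $n$ in $2\pi j/N$.

The right side is at most $2$ when $|j|\ge\delta N$. At $j=0$ it is at least $e^{2\pi n\delta}/4$, because $1/\cos\pi\delta\ge\cosh\pi\delta$. Hence $\theta$ gives mass at most $8Ne^{-2\pi n\delta}$ to $\{|j|>\delta N\}$.

Put $\Lambda(x,y)=\prod_i\theta(y_i-x_i)$ and $Q_{x,a}(y,y+w)=p_a(x,x+w)$. The columns of $\Lambda$ lie in the span of the basis, and (7) holds because convolutions commute. By (10), every $y$ with $|x-y|\le\delta N$ is close to $(x,a)$, and the link has accuracy
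$$\varepsilon=M\delta,\qquad\eta=\frac{2M\delta}N,\qquad\xi=8dNe^{-2\pi n\delta}=\frac1{8n\tau}.$$
Lemma 3 gives $\Gamma_u\le CM^{d-1}N(M^2+\log N)$. Substituting in Theorem 3 completes the proof. ■

For fixed $d$, the number of basis functions needed is thus polynomial in $M$, $\log N$ and the reciprocal of the desired error. The number of states is $N^d$.

## 6 Relation to other bounds

The closest result to Theorem 1 is the weighted bound of Veatch [16, Theorem 2]. That bound allows any weight function, but its constant contains the optimal stationary mean of the weight and its LP contains the optimal stationary distribution. Theorem 1 treats errors that are proportional to local increments. For these errors the weight is computed, its mean is bounded, and the distribution is not needed. The price is the factor $K$ and the additional LPs. As with the smoothed program in [16], $\lambda_W$ need not be a lower bound on $\lambda^*$.

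The relaxation in (WALP) resembles cost shaping [4], and iteration (5) resembles bound tightening in global optimization. Li et al. [10] use dual solutions to choose the state-relevance weights in the ALP objective, which play a different role from $\psi$.

The performance bounds of [4] and [16, Theorem 3] use a discount factor, a best fit error and a term linear in mixing times. Abbasi-Yadkori et al. [1] obtain policies from approximate occupation measures under uniform fast mixing. The bounds of Mohajerin Esfahani et al. [11] involve the absolute error of projecting an optimal solution onto the basis. Theorem 3 needs no fit to $h^*$, but it does need a link.

The use of convolution in Theorem 4, with its error treated as a perturbation of the coefficients, is a dual form of an idea of Krylov [9]. Lattice models can also be coarsened directly, as Zhang and Gurvich [17] do for discounted costs. Theorem 4 shows that the unmodified average cost ALP is accurate on such a model even when it mixes exponentially slowly.

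O'Cinneide [12] shows that relative errors $\eta$ in the transition probabilities change stationary probabilities by a relative amount of order $|\mathcal S|\eta$. Solan [15] proves a corresponding result for the values of stochastic games. Lemma 1 plays this role here, with $\kappa\log(e+\tau)$ in place of the number of states.

Two computational questions remain. All the LPs above have a constraint for each state-action pair, and we have not analyzed constraint sampling. We also do not know whether the search in Theorem 2 can be made polynomial in $K$.

## 7 Countable state spaces

Lemmas 1 and 2 and Theorem 1 do not rely on finiteness of $\mathcal S$. Their proofs apply to a countable state space if the costs and basis functions are bounded, (1) has a bounded solution, and a policy attaining its minimum has a stationary distribution. The LPs are then semi-infinite, and the exit constant may be infinite. Queueing networks with unbounded holding costs are not covered. They would require a version of (2) in which the exit time may grow with the initial state.

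## Appendix: Proof of Lemmas 1 and 3

**Proof of Lemma 1.** We prove the version with probability $1/4$ and exceptional set $E$. The argument applies a discrete analogue of Tanaka's formula at many levels of $f$. Write $\beta=\pi|Df|$, $v=\pi Vf$ and $I=[\min f,\max f]$.

For $j=1,\dots,m$, let $q_j=\min\{q:\nu(f\le q)\ge j/m\}$. These quantiles lie in $I$. For any open interval containing no $q_j$, the states at which $f$ lies in that interval have $\nu$-measure less than $1/m$. Define
$$\rho(s)=1+\min_j|s-q_j|,\qquad W=2m\log(e+\tau).$$
The function $\rho$ is 1-Lipschitz, and
$$\int_I\frac{ds}{\rho(s)}\le\sum_j\int_I\frac{ds}{1+|s-q_j|}\le W.$$
Let $I_{xy}$ be the interval between $f(x)$ and $f(y)$, and put
$$A(x)=\sum_yP(x,y)\int_{I_{xy}}\frac{|f(y)-s|}{\rho(s)}\,ds.$$

Choose a function $F$ on $I$ with $F''=1/\rho$ and $|F'|\le W/2$. Taylor's formula gives $D(F\circ f)=F'(f)\,Df+A$. The left side has stationary mean zero, so
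$$\pi A\le W\beta/2.\tag{11}$$

Let $(X_0,X_1)$ be a stationary transition. Put $Z=|f(X_1)-f(X_0)|$ and $\rho_0=\rho(f(X_0))$. On the interval crossed by this transition, $\rho\le\rho_0+Z$. Therefore $2\pi A\ge\mathbb E[Z^2/(\rho_0+Z)]$. The Cauchy–Schwarz inequality and (11) give
$$v^2\le\mathbb E\Big[\frac{Z^2}{\rho_0+Z}\Big]\,\mathbb E[\rho_0+Z]\le W\beta\,(\mathbb E\rho_0+v).\tag{12}$$

It remains to bound $\mathbb E\rho_0$. Fix $x\notin E$, and suppose that $\delta=\rho(f(x))-1$ is positive. The set $B=\{y:|f(y)-f(x)|<\delta\}$ has $\nu(B)<1/m$. Its exit time $\sigma$ therefore satisfies $\Pr_x(\sigma\le T)\ge1/4$.

Let $G$ be the convex function with $G(f(x))=G'(f(x))=0$ and
$$G''(s)=\frac{\mathbf1\{|s-f(x)|<\delta\}}{1+2\delta}.$$
Then $G\ge0$, $|G'|\le1/2$ and $G''\le1/\rho$. Taylor's formula gives $D(G\circ f)\le\frac12|Df|+A$ at every state. Outside $B$,
$$G\circ f\ge\frac{\delta^2}{2(1+2\delta)}\ge\frac\delta4-\frac18.$$
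Stopping at $\sigma\wedge T$, we obtain
$$\frac14\Big(\frac\delta4-\frac18\Big)\le\mathbb E_xG(f(X_{\sigma\wedge T}))\le\sum_{t<T}P^t\big(\tfrac12|Df|+A\big)(x).$$
Thus
$$\rho(f(x))\le\frac32+16\sum_{t<T}P^t\big(\tfrac12|Df|+A\big)(x),$$
and this is also true when $\delta=0$. For $x\in E$ we use $\rho(f(x))\le1+\tau$. Averaging over $\pi$, and using (11), $\tau\pi(E)\le T$ and $W\ge2$,
$$\mathbb E\rho_0\le\frac32+T+8T(1+W)\beta\le12TW(1+\beta).$$

Let $w=W(1+\beta)$. Then (12) gives $v^2\le12Tw^2+wv$. This implies $v\le4\sqrt T\,w$, which is (3). ■

**Proof of Lemma 3.** Let $P_0$ be the walk (9) with zero drift. Its eigenvalue at frequency $k$ is $\frac12+\frac1{2d}\sum_i\cos(2\pi k_i/N)$, which lies between $0$ and $e^{-|k|^2/(CN^2)}$. Fourier inversion gives the standard estimates
$$P_0^t(x,y)\le Ct^{-d/2}\quad(1\le t\le N^2),\qquad P_0^{t_0}(x,y)\ge\tfrac12N^{-d}$$
for some integer $t_0\le CN^2$.

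Every $P_u$ has the form (9) with drift bounded by $M$. Let $L_t$ be the likelihood ratio of $P_u$ to $P_0$ on paths of length $t$. Under $P_0$, the square and the reciprocal of each one-step ratio have conditional mean at most $1+M^2/N^2$. For the reciprocal we use $M\le N/2$. Consequently
$$\mathbb E_0L_t^2\le e^{tM^2/N^2},\qquad\mathbb E_0L_t^{-1}\le e^{tM^2/N^2}.$$

Let $T=\lceil N^2/M^2\rceil$ and let $\nu$ be uniform. By the Cauchy–Schwarz inequality,
$$P_u^T(x,B)^2\le e^2P_0^T(x,B)\le CM^d\nu(B).$$
Hence (2) holds with some $m\le CM^d$, and $\kappa_u\le CM^{d-1}N$.

If $\nu(B)\ge1/2$, the same inequality gives
$$\tfrac1{16}\le P_0^{t_0}(x,B)^2\le P_u^{t_0}(x,B)\,\mathbb E_0L_{t_0}^{-1}.$$
Thus $P_u^{t_0}(x,B)\ge\gamma$ for all $x$, where $\gamma=e^{-CM^2}$. For any $f$, at least half the states lie weakly on one side of the midpoint of its range. It follows that $\operatorname{sp}(P_u^{t_0}f)\le(1-\gamma/2)\operatorname{sp}(f)$. Therefore
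$$\operatorname{sp}(h_u)\le\sum_{t\ge0}\operatorname{sp}(P_u^tg_u)\le2t_0/\gamma\le N^2e^{CM^2}.\qquad■$$

## References

[1] Y. Abbasi-Yadkori, P.L. Bartlett, and A. Malek, *Linear programming for large-scale Markov decision problems*, arXiv:1402.6763, 2014.

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci. **74** (2008), 97–114.

[3] D.P. de Farias and B. Van Roy, *The linear programming approach to approximate dynamic programming*, Oper. Res. **51** (2003), 850–865.

[4] D.P. de Farias and B. Van Roy, *A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees*, Math. Oper. Res. **31** (2006), 597–620.

[5] V.V. Desai, V.F. Farias, and C.C. Moallemi, *Approximate dynamic programming via a smoothed linear program*, Oper. Res. **60** (2012), 655–674.

[6] P. Diaconis and J.A. Fill, *Strong stationary times via a new form of duality*, Ann. Probab. **18** (1990), 1483–1522.

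[7] C.L. Dolph, *A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level*, Proc. IRE **34** (1946), 335–348.

[8] J.L. Doob, *Stochastic processes*, Wiley, New York, 1953.

[9] N.V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields **117** (2000), 1–16.

[10] S. Li, A.A. Cire, A. Diamant, and V. Sarhangian, *Dual-based weight selection for approximate linear programming*, arXiv:2608.24629, 2026.

[11] P. Mohajerin Esfahani, T. Sutter, D. Kuhn, and J. Lygeros, *From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming*, SIAM J. Optim. **28** (2018), 1968–1998.

[12] C.A. O'Cinneide, *Entrywise perturbation theory and error analysis for Markov chains*, Numer. Math. **65** (1993), 109–120.

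[13] M.L. Puterman, *Markov decision processes: Discrete stochastic dynamic programming*, Wiley, New York, 1994.

[14] P. Schweitzer and A. Seidmann, *Generalized polynomial approximations in Markovian decision processes*, J. Math. Anal. Appl. **110** (1985), 568–582.

[15] E. Solan, *Continuity of the value of competitive Markov decision processes*, J. Theoret. Probab. **16** (2003), 831–845.

[16] M.H. Veatch, *Approximate linear programming for average cost MDPs*, Working paper, Gordon College, revision of June 8, 2011.

[17] A.B.Z. Zhang and I. Gurvich, *A low-rank approximation for MDPs via moment coupling*, arXiv:2009.08966, 2020.
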